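# THE WORST-CASE EFFICIENCY OF MAXIMUM COLLECTIVE CONDITIONAL LIKELIHOOD ESTIMATORS FOR NAIVE BAYES CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naive Bayes classifier can be fitted by maximizing either its joint likelihood or its collective conditional likelihood. When the model is correct, the second method wastes information. We ask how much it can waste.

We find the exact answer in terms of the separation $\Lambda$ of the classes, measured by Matusita's affinity. Over all numbers of attributes, state spaces, probability tables and class priors, the infimum of the asymptotic relative efficiency is
$$e^{-\Lambda}\Big(\frac{\sqrt{\Lambda^2+4}-\Lambda}{2}\Big)^2 .$$
For log odds ratios it is $e^{-\Lambda}/(1+\Lambda)$.

For two classes with Bayes error $R$, the efficiency is at least a universal constant times $R/\log(1/R)$. This is the true order in every network whose prior odds and attribute likelihood ratios are bounded. We also find the exact worst-case efficiency for prediction under logarithmic loss, which is $2R$ for two equally likely classes.

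## 1. Introduction

A naive Bayes network consists of a class variable and attributes which are independent given the class. Its maximum likelihood estimator (MLE) is a collection of sample proportions. The maximum collective conditional likelihood estimator (MCCLE) fits only the conditional distributions of the class given the attributes, and amounts to a logistic regression (Roos et al. (2005)).

Wijayatunga and Mase (n.d.) took the network to be the true model and studied two classical properties of the MCCLE, consistency and asymptotic normality. The third classical property is efficiency. They observed that the information matrix of the MCCLE is a weighted average over all configurations of the attributes, and they assumed it to be nonsingular. This suggests a quantitative question. *How small can this average be, compared with the information used by the MLE?* Configurations which nearly determine the class contribute almost nothing, and the tables may be arbitrarily close to the boundary. So it is not evident that any bound holds uniformly in the network.

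Efron (1975) computed the efficiency of logistic regression relative to normal discriminant analysis. O'Neill (1980) gave a general formula for the limiting distribution of the error rate, and Lee and Wang (2015) extended the normal calculation to other classifiers. Liang and Jordan (2008) showed that, in a correctly specified exponential family, the joint likelihood is at least as efficient as the conditional one. These results evaluate the efficiency in a given model or bound it above by one.

For naive Bayes classifiers with $n$ attributes, Ng and Jordan (2001) and Zheng et al. (2023) obtained sample sizes of order $\log n$ for the MLE and of order $n$ for logistic regression. Their logarithmic bounds assume tables bounded away from zero and a class separation which grows linearly in $n$. We know of no earlier lower bound on the efficiency which holds for all naive Bayes networks.

We show that the separation alone controls the loss, however large the network is. Section 2 gives the exact worst case, which is approached by one rare class with many rare symptoms. Section 3 relates the efficiency to the Bayes error, and Section 4 treats prediction. The main idea is to compute the Hájek projection under one product distribution lying between the classes, and to find its norm under each class distribution.

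Let the class $X_0$ take values in $\{1,\dots,k\}$, $k\ge2$. Let $X_{[n]}=(X_1,\dots,X_n)$ take values in $\mathcal X=\prod_i\mathcal X_i$, where $2\le a_i=|\mathcal X_i|<\infty$. The joint density is
$$p_\theta(c,x)=\mu_c(x)=\pi_cP_c(x),\qquad P_c(x)=\prod_{i=1}^nP_{ci}(x_i).$$
The parameter $\theta=(\pi_c,P_{ci})$ always lies in the set $\Theta^o$ where all probabilities are positive. We write $\boldsymbol E_c$ and $\operatorname{Var}_c$ for mean and variance under $P_c$. Given $N$ independent complete observations from the network, an MCCLE is a maximizer over $\Theta^o$ of
$$CCL_N(\theta)=\prod_{j=1}^Np_\theta\big(x_0^{(j)}\mid x_{[n]}^{(j)}\big).$$

Let $\mathcal A$ be the space of *additive* functions $u(x)=\sum_iu_i(x_i)$, and put
$$\mathcal B=\mathcal A^k/\{(g,\dots,g):g\in\mathcal A\},\qquad d=\dim\mathcal B=(k-1)\Big(1+\sum_i(a_i-1)\Big).$$
The conditional densities $p_\theta(c\mid x)$ determine, and are determined by, the element $\beta=(\log\mu_1,\dots,\log\mu_k)$ of $\mathcal B$. By normalization, every element of $\mathcal B$ comes from some $\theta$.

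**Remark 1.** Multiplying every $\mu_c$ by $e^g$ with $g\in\mathcal A$, and normalizing, changes $\theta$ but not $\beta$. This redundancy is known (Roos et al. (2005), Khosravi et al. (2019)). It implies that the identifiability and nonsingularity assumptions of Wijayatunga and Mase, which concern $\theta$, fail at every point. Both hold for $\beta$, so we compare the two estimators of $\beta$.

For $f=(f_1,\dots,f_k)\in\mathcal B$, define
$$I_{\rm C}(f)=\min_{g:\mathcal X\to\mathbb R}\sum_c\pi_c\boldsymbol E_c(f_c-g)^2,\qquad I_{\rm ML}(f)=\min_{g\in\mathcal A}\sum_c\pi_c\boldsymbol E_c(f_c-g)^2. \tag{1}$$
These are positive definite quadratic forms with $I_{\rm C}\le I_{\rm ML}$. The first minimum is attained at $g_f(x)=\sum_cp_\theta(c\mid x)f_c(x)$ and equals $\boldsymbol E\operatorname{Var}(f_{X_0}(X_{[n]})\mid X_{[n]})$. In particular, with $\mu'=\sum_{c\ge2}\mu_c$,
$$I_{\rm C}(u,0,\dots,0)=\sum_x\frac{\mu_1(x)\mu'(x)}{\mu_1(x)+\mu'(x)}\,u(x)^2. \tag{2}$$
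The following lemma is standard.

**Lemma 1.** *Almost surely, the MCCLE and the MLE of $\beta$ exist for large $N$ and converge to $\beta$. Their errors, multiplied by $\sqrt N$, have normal limit laws with densities proportional to $e^{-I_{\rm C}/2}$ and $e^{-I_{\rm ML}/2}$ respectively.*

*Proof.* The function $N^{-1}\log CCL_N$ is concave on $\mathcal B$, strictly so once every $x$ has been observed. Almost surely it converges locally uniformly to a function with a unique maximum at $\beta$ and Hessian $-I_{\rm C}$ there. This gives existence and consistency, and Theorem 5.41 of van der Vaart (1998) gives the limit law.

The joint model is a regular exponential family on $\mathcal A^k$ modulo common constants. Its Fisher information is $\min_{b\in\mathbb R}\sum_c\pi_c\boldsymbol E_c(f_c-b)^2$. Passing to the quotient $\mathcal B$ minimizes this form over cosets, which gives $I_{\rm ML}$. □

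Let $0<\eta_1\le\dots\le\eta_d\le1$ be the eigenvalues of $I_{\rm C}$ relative to $I_{\rm ML}$. Then
$$\eta_1=\min_{f\ne0}I_{\rm C}(f)/I_{\rm ML}(f)$$
is the smallest ratio of asymptotic variances, MLE over MCCLE, among smooth real functions of $\beta$ with nonzero gradient.

We define $\eta^\circ$ in the same way for functions of the log odds ratios
$$\log\frac{P_{ci}(x_i)P_{c'i}(x_i')}{P_{ci}(x_i')P_{c'i}(x_i)}.$$
These determine $\beta$ up to one constant for each class. Hence $\eta^\circ=\min I^\circ_{\rm C}/I^\circ_{\rm ML}$, where the forms $I^\circ$ are obtained from (1) by replacing $\boldsymbol E_c(f_c-g)^2$ with $\operatorname{Var}_c(f_c-g)$.

Finally, the *separation* of the classes is
$$\Lambda=-k\log\sum_x\big(P_1(x)\cdots P_k(x)\big)^{1/k}.$$
The sum is the affinity of Matusita (1967). For $k=2$, $\Lambda$ is twice the Bhattacharyya distance. We have $\Lambda=\sum_i\Lambda_i$, where $\Lambda_i\ge0$ is the separation of $P_{1i},\dots,P_{ki}$.

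## 2. Worst-case efficiency of MCCLE

This section determines the infimum of the efficiency at a given separation. By (1), we need to replace an arbitrary function $g$ with an additive one in a way that suits all classes at once.

For a probability distribution $Q$ on $\mathcal X$ and $J\subset\{1,\dots,n\}$, let
$$K_Jg(x_J)=\sum_{y\in\mathcal X}Q(y)\,g(x_J,y_{J^c}). \tag{3}$$
The operator
$$\Pi g=\sum_{i=1}^nK_{\{i\}}g-(n-1)\boldsymbol E_Qg$$
maps into $\mathcal A$ and fixes every element of $\mathcal A$. When $Q$ is a product, it is the projection of Hájek (1968), which is orthogonal in $L^2(Q)$. The key lemma bounds it under a different product distribution. Put
$$t(\lambda)=\frac{\lambda+\sqrt{\lambda^2+4}}2 .$$

**Lemma 2.** *Let $P=\prod P_i$ and $Q=\prod Q_i$ be product distributions on $\mathcal X$, with $P$ positive and $\sum_xQ(x)^2/P(x)\le e^\lambda$. Then:*

(i) *$\boldsymbol E_P(\Pi g)^2\le e^\lambda t(\lambda)^2\,\boldsymbol E_Pg^2$ for all $g$;*

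(ii) *$\operatorname{Var}_P(\Pi g)\le e^\lambda(1+\lambda)\operatorname{Var}_Pg$ for all $g$;*

(iii) *$\boldsymbol E_P(\Pi g)^2\le e^\lambda\boldsymbol E_Pg^2$ on a subspace of codimension at most one.*

*Proof.* Norms, inner products and adjoints refer to $L^2(P)$. Put
$$G_i=Q_i/P_i,\qquad G=\prod_iG_i,\qquad F_i=\|G_i\|^{-2}\in(0,1],\qquad S=\sum_i(1-F_i).$$
Then $\|G\|^2=\prod F_i^{-1}\le e^\lambda$ and $S\le-\sum\log F_i\le\lambda$. If $S=0$, then $Q=P$ and $\Pi$ is orthogonal. So assume $S>0$.

The adjoint $\Pi^*$ vanishes on $\mathcal A^\perp$. Write $u\in\mathcal A$ as $u=m+\sum_iu_i(x_i)$ with $\boldsymbol E_Pu_i=0$. Since $\langle u,K_{\{i\}}g\rangle=\langle(m+u_i)\prod_{j\ne i}G_j,\,g\rangle$, we have
$$\Pi^*u=mG+\sum_i(m+u_i-mG_i)\prod_{j\ne i}G_j .$$
Introduce the unit vectors $\hat G_i=\sqrt{F_i}\,G_i$ and the centered functions
$$\alpha_i=\sqrt{F_i}\,(G_i-1),\qquad v_i=\sqrt{F_i}\,u_i,\qquad z_i=v_i-m\alpha_i .$$
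Let $\alpha,v,z$ be their sums over $i$. Then $\|\alpha\|^2=S$, $\ m^2+\|v\|^2\le\|u\|^2$, and
$$\frac{\Pi^*u}{\|G\|}=m\prod_j\hat G_j+\sum_iz_i\prod_{j\ne i}\hat G_j .$$

Since $z_i$ is centered, $\langle z_i,\hat G_i\rangle=\langle z_i,\alpha_i\rangle$. Write $z_i=\langle z_i,\alpha_i\rangle\hat G_i+z_i'$. The function $\prod_j\hat G_j$ and the $n$ functions $z_i'\prod_{j\ne i}\hat G_j$ are mutually orthogonal. Therefore
$$e^{-\lambda}\|\Pi^*u\|^2\le\big(m+\langle z,\alpha\rangle\big)^2+\|z\|^2 .$$
Now write $v=y\,\alpha/\sqrt S+v'$ with $y\in\mathbb R$ and $v'\perp\alpha$. The last inequality becomes
$$e^{-\lambda}\|\Pi^*u\|^2\le\Big|W_S\binom my\Big|^2+\|v'\|^2,\qquad W_S=\begin{pmatrix}1-S&\sqrt S\\-\sqrt S&1\end{pmatrix}. \tag{4}$$

The matrix $W_S$ has determinant $1$, and the squares of its entries sum to $2+S^2$. Its singular values are thus $t(S)$ and $1/t(S)$. Since $m^2+y^2+\|v'\|^2\le\|u\|^2$, this proves (i).

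If $m=0$, the right side of (4) is $(1+S)y^2+\|v'\|^2\le(1+\lambda)\|u\|^2$. The standard deviation of $\Pi g$ is the maximum of $\langle\Pi^*u,g\rangle$ over centered $u\in\mathcal A$ of norm one. It is unchanged if $g$ is centered first. This proves (ii).

One linear condition on $u$ puts $(m,y)$ in the singular direction belonging to $1/t(S)$. The right side of (4) is then at most $\|u\|^2$. So the second largest singular value of $\Pi^*$, and hence of $\Pi$, is at most $e^{\lambda/2}$. This proves (iii). □

Next we find one $Q$ which serves all classes. For two classes, $Q\propto\sqrt{P_1P_2}$ will do. For more classes we use a minimax argument.

**Lemma 3.** *There is a product distribution $Q$ such that $\sum_xQ(x)^2/P_c(x)\le e^\Lambda$ for every $c$.*

*Proof.* Both sides are multiplicative over attributes, so we may take $n=1$. By the minimax theorem, it suffices to show that
$$\min_Q\sum_cw_c\sum_xQ(x)^2/P_c(x)\le e^\Lambda$$
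for each probability vector $w$. Put $H(x)=(\sum_cw_c/P_c(x))^{-1}$. The choice $Q\propto H$ gives the value $1/\sum_xH(x)$. So we must show that $\sum_xH(x)\ge e^{-\Lambda}$, and by continuity we may assume that all $w_c>0$.

For $y\in(0,\infty)^k$, let
$$\varphi(y)=\Big(\sum_cw_c\prod_{c'\ne c}y_{c'}\Big)^{1/(k-1)} .$$
The expression in parentheses is a constant multiple of the elementary symmetric polynomial of degree $k-1$ in the variables $y_c/w_c$. By Marcus and Lopes (1957), the $r$-th root of the elementary symmetric polynomial of degree $r$ is superadditive on the positive orthant. Writing $\varphi_x=\varphi(P_1(x),\dots,P_k(x))$, we get $\sum_x\varphi_x\le\varphi(1,\dots,1)=1$.

Since $\prod_cP_c(x)=H(x)\varphi_x^{k-1}$, Hölder's inequality gives
$$e^{-\Lambda/k}=\sum_xH(x)^{1/k}\varphi_x^{(k-1)/k}\le\Big(\sum_xH(x)\Big)^{1/k}.\qquad\square$$

We can now prove the main result.

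**Theorem 1.** *Fix $k\ge2$ and $\Lambda>0$. Over all naive Bayes networks with $k$ classes and separation $\Lambda$,*
$$\inf\eta_1=\frac{e^{-\Lambda}}{t(\Lambda)^2},\qquad \inf\eta^\circ=\frac{e^{-\Lambda}}{1+\Lambda},\qquad \inf\eta_j=e^{-\Lambda}\quad\text{for each }j>k.$$
*The last infimum is over networks with $d\ge j$.*

*Proof. Lower bounds.* Form $\Pi$ with the distribution $Q$ of Lemma 3. For $f\in\mathcal B$, let $r_c=f_c-g_f$, so that $I_{\rm C}(f)=\sum_c\pi_c\boldsymbol E_cr_c^2$. The function $\Pi g_f$ is additive and $f_c-\Pi g_f=\Pi r_c$. By Lemma 2(i),
$$I_{\rm ML}(f)\le\sum_c\pi_c\boldsymbol E_c(\Pi r_c)^2\le e^\Lambda t(\Lambda)^2I_{\rm C}(f).$$
The same argument, with the minimizer for $I_{\rm C}^\circ$ and Lemma 2(ii), gives $I^\circ_{\rm ML}\le e^\Lambda(1+\Lambda)I^\circ_{\rm C}$.

Each $r_c$ is linear in $f$. So Lemma 2(iii) gives $I_{\rm ML}\le e^\Lambda I_{\rm C}$ on a subspace of $\mathcal B$ of codimension at most $k$. By the Courant–Fischer theorem, $\eta_j\ge e^{-\Lambda}$ for $j>k$.

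*Sharpness for $\eta_1$ and $\eta^\circ$.* Take $n$ attributes with values in $\{0,1\}$, and let
$$P_{1i}(1)=p,\qquad P_{ci}(1)=\epsilon\quad(c\ge2),\qquad\pi_1=\epsilon^{3/2}.$$
The other classes share the remaining prior mass equally. As $\epsilon\to0$, $\Lambda_i$ tends to $-\log(1-p)$ locally uniformly in $p\in(0,1)$. For small $\epsilon$ we can therefore choose $p=p(\epsilon)\to1-e^{-\Lambda/n}$ so that the separation is exactly $\Lambda$.

Let $Y=\sum_ix_i$, $\ u=a+bY$ and $f=(u,0,\dots,0)$. We first let $\epsilon\to0$ with $n$ fixed, and write $\boldsymbol E_*$ and $\operatorname{Var}_*$ for moments under the limit of $P_1$. Here $\mu_1(x)$ has order $\epsilon^{3/2}$ and $\mu'(x)$ has order $\epsilon^{Y(x)}$. So (2) gives
$$I_{\rm C}(f)/\pi_1\to\boldsymbol E_*\big(u^2\mathbb 1_{Y\le1}\big).$$

Let $g$ be the additive minimizer for $I_{\rm ML}(f)$. Comparison with the zero function gives $\sum_x\mu'(x)g(x)^2=O(\epsilon^{3/2})$. Hence $g\to0$ on $\{Y\le1\}$. An additive function is determined linearly by its values on this set, so $g\to0$ everywhere and
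$$I_{\rm ML}(f)/\pi_1\to\boldsymbol E_*u^2 .$$
Similarly, the slopes $g_i$ of a minimizer for $I^\circ_{\rm ML}(f)$ satisfy $\epsilon\sum_ig_i^2=O(\epsilon^{3/2})$. Hence $I^\circ_{\rm ML}(f)/\pi_1\to\operatorname{Var}_*u$.

Now let $n\to\infty$. Then $Y$ tends to a Poisson variable with mean $\Lambda$, together with its first two moments. The three limits above tend respectively to
$$e^{-\Lambda}\big(a^2+\Lambda(a+b)^2\big),\qquad(a+\Lambda b)^2+\Lambda b^2,\qquad\Lambda b^2 .$$
In the coordinates $\zeta=(a,\sqrt\Lambda(a+b))^T$, these are
$$e^{-\Lambda}|\zeta|^2,\qquad|W_\Lambda\zeta|^2,\qquad(\zeta_2-\sqrt\Lambda\,\zeta_1)^2,$$
with the same matrix as in (4). The minimum ratio of the first to the second is $e^{-\Lambda}/t(\Lambda)^2$. The minimum ratio of the first to the third is $e^{-\Lambda}/(1+\Lambda)$. Since $I_{\rm C}^\circ\le I_{\rm C}$, both bounds are sharp.

*Sharpness for $\eta_j$.* Use the same tables with $n=1$, take $\pi_1=\epsilon^{1/2}$, and add $j$ attributes which are independent fair coins in every class. Let $f=(u,0,\dots,0)$, where $u$ is a centered additive function of the coins. Then $I_{\rm ML}(f)=\pi_1(1-\pi_1)\boldsymbol Eu^2$, while (2) gives $I_{\rm C}(f)/\pi_1\to e^{-\Lambda}\boldsymbol Eu^2$. These $f$ form a space of dimension $j$, so $\limsup\eta_j\le e^{-\Lambda}$. □

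**Corollary 1.** *For every $c$ and $x$, the MCCLE of $p_\theta(c\mid x)$ is asymptotically normal. Its asymptotic variance is at most $e^\Lambda t(\Lambda)^2$ times that of the MLE.*

*Proof.* Apply the delta method to Lemma 1 and use Theorem 1. □

**Remark 2.** For $\Lambda=1$ the three infima are about $0.14$, $0.18$ and $0.37$. For large $\Lambda$, the worst-case inflation of the variance is asymptotic to $\Lambda^2e^\Lambda$ in general and to $\Lambda e^\Lambda$ for odds ratios. At most $k$ eigendirections can have an inflation above $e^\Lambda$.

## 3. Efficiency of MCCLE and the Bayes error

Throughout this section $k=2$. We measure the difficulty of the problem by the Bayes error
$$R=\sum_x\min\{\mu_1(x),\mu_2(x)\}.$$
Since $R\le\sum_x\sqrt{\mu_1\mu_2}\le\frac12e^{-\Lambda/2}$, we have
$$1+2\Lambda\le4\log(1/R). \tag{5}$$
Theorem 1 thus bounds $\eta_1$ below by $R^2$, up to logarithmic factors. To obtain the first power of $R$, we need a distribution $Q$ which is not a product. We combine Lemma 2 with the marginal integration of Linton and Nielsen (1995), applied to blocks of attributes.

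**Lemma 4.** *There are a positive integer $B\le1+2\Lambda$ and a linear projection $\tilde\Pi$ onto $\mathcal A$ such that, for every function $r$ and $c=1,2$,*
$$\operatorname{Var}_c(\tilde\Pi r)\le2.7^2B\,\delta_c^2,\qquad|\boldsymbol E_c\tilde\Pi r|\le3.7B\,\delta_c,\qquad\text{where }\ \delta_c^2=\pi_c\boldsymbol E_cr^2/R .$$

*Proof.* Let each attribute with $\Lambda_i>1/2$ form a block by itself. Group the others consecutively, closing a block as soon as its separation exceeds $1/2$. All blocks except possibly one have separation above $1/2$, so their number $B$ is at most $1+2\Lambda$.

A block $J$ with more than one attribute has separation at most $1$. By Lemmas 2 and 3, there is a projection $\Pi_J$ onto the additive functions of $x_J$ whose norm under either class is at most $e^{1/2}t(1)<2.7$. For a block with one attribute, let $\Pi_J$ be the identity.

Define $K_J$ by (3) with $Q=\min\{\mu_1,\mu_2\}/R$, and put
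$$\tilde\Pi r=\sum_J\Pi_JK_Jr-(B-1)\boldsymbol E_Qr .$$
This operator maps into $\mathcal A$ and fixes additive functions. We have $Q\le\pi_cP_c/R$, and the same inequality holds for all marginals. Jensen's inequality therefore gives $\boldsymbol E_c(K_Jr)^2\le\delta_c^2$ and $|\boldsymbol E_Qr|\le\delta_c$.

Under $P_c$, the $B$ terms $\Pi_JK_Jr$ are independent and have norm at most $2.7\delta_c$. Both bounds follow. □

The bound on the mean is larger than the bound on the standard deviation by a factor of order $\sqrt B$. The next lemma compensates for this.

**Lemma 5.** *For the pair of constant functions $(1,0)$, we have $I_{\rm ML}(1,0)\le1/(2+\Lambda)$.*

*Proof.* Put
$$h_i=\frac{P_{1i}-P_{2i}}{P_{1i}+P_{2i}},\qquad D_i=\frac12\sum_{x_i}\frac{(P_{1i}-P_{2i})^2}{P_{1i}+P_{2i}} .$$
Then $\boldsymbol E_1h_i=-\boldsymbol E_2h_i=D_i$ and $\operatorname{Var}_1h_i+\operatorname{Var}_2h_i=2D_i(1-D_i)$. The harmonic mean is at most the geometric mean, so
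$$1-D_i=\sum_{x_i}\frac{2P_{1i}P_{2i}}{P_{1i}+P_{2i}}\le e^{-\Lambda_i/2}.$$
Hence $\xi=\sum_iD_i/(1-D_i)\ge\Lambda/2$. The additive function
$$g=\frac12+\frac1{2(1+\xi)}\sum_i\frac{h_i}{1-D_i}$$
satisfies $\boldsymbol E_1(1-g)^2+\boldsymbol E_2g^2=1/(2+2\xi)$. Since $\pi_c\le1$, the claim follows from (1). □

**Theorem 2.** (i) *Every naive Bayes network with two classes satisfies*
$$\eta_1\ge\frac{R}{410\log(1/R)} .$$

(ii) *Suppose that $|\log(\pi_1/\pi_2)|\le M$ and $|\log(P_{1i}(x_i)/P_{2i}(x_i))|\le M$ for all $i$ and $x_i$. Then*
$$\eta_1\le C_M\frac R{\log(1/R)},$$
*where $C_M$ depends only on $M$.*

*Proof.* (i) Let $r_c=f_c-g_f$, $\ m_c=\boldsymbol E_c\tilde\Pi r_c$ and $\delta^2=I_{\rm C}(f)/R$. The numbers $\delta_c$ which Lemma 4 attaches to $r_c$ satisfy $\delta_1^2+\delta_2^2=\delta^2$. In $\mathcal B$ we have
$$f=(\tilde\Pi r_1-m_1,\ \tilde\Pi r_2-m_2)+(m_1-m_2)(1,0).$$
Lemma 5 gives $I_{\rm ML}(1,0)\le2/B$. By the triangle inequality and Lemma 4,
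$$\sqrt{I_{\rm ML}(f)}\le2.7\sqrt B\,\delta+3.7B\sqrt2\,\delta\sqrt{2/B}=10.1\sqrt B\,\delta .$$
Squaring and using (5) proves (i).

(ii) We use exponential tilting, as in Bahadur and Ranga Rao (1960). The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $M$. Since $\eta_1\le1$, there is nothing to prove when $R\gtrsim1$. In particular, we may assume that the additive function $L=\log(P_1/P_2)$ is not identically zero.

For $s\in[0,1]$, put
$$\psi(s)=\log\boldsymbol E_2e^{sL},\qquad\nu_s=e^{sL-\psi(s)}P_2 .$$
The $\nu_s$ are product distributions, with $\nu_0=P_2$ and $\nu_1=P_1$. Their $i$-th factors have density ratios at most $e^{2M}$. So the variances of any additive function under two of them differ by a factor of at most $e^{2M}$. This applies in particular to $\psi''(s)=\operatorname{Var}_{\nu_s}L$.

Now let $s$ be the minimizer of $\psi$, and write $\nu=\nu_s$ and $\sigma^2=\psi''(s)$. Then $\boldsymbol E_\nu L=0$. Since $\psi(0)=\psi(1)=0$, Taylor's formula gives $-\psi(s)\asymp s^2\sigma^2\asymp(1-s)^2\sigma^2$. Hence
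$$\kappa:=\min\{s,1-s\}\gtrsim1,\qquad-\psi(s)\asymp\sigma^2 .$$
From $P_1=e^{\psi(s)+(1-s)L}\nu$ and $P_2=e^{\psi(s)-sL}\nu$, we obtain
$$e^{\psi(s)-|L|}\nu\ \lesssim\ \min\{\mu_1,\mu_2\}\ \le\ e^{\psi(s)-\kappa|L|}\nu . \tag{6}$$

The centered summands of $L$ are bounded by $2M$. By the Berry–Esseen inequality (Petrov (1975), Chap. V), the $\nu$-probability that $L$ lies in an interval differs from the $N(0,\sigma^2)$ probability by at most $C_0/\sigma$, where $C_0$ depends only on $M$. Put $A=1+5C_0$. If $\sigma<A$, Chebyshev's inequality and (6) give $R\gtrsim1$. So assume $\sigma\ge A$.

Then $L$ falls in any unit interval with $\nu$-probability $\lesssim1/\sigma$, and in $[-A,A]$ with $\nu$-probability at least $(0.4A-C_0)/\sigma\gtrsim1/\sigma$. By (2) and (6),
$$R\gtrsim e^{\psi(s)}/\sigma,\qquad I_{\rm C}(L,0)\le e^{\psi(s)}\boldsymbol E_\nu\big(L^2e^{-\kappa|L|}\big)\lesssim e^{\psi(s)}/\sigma\lesssim R .$$
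The first inequality also shows that $\log(1/R)\lesssim\sigma^2$. Finally, the comparison of variances gives
$$I_{\rm ML}(L,0)\gtrsim\min_{g\in\mathcal A}\{\operatorname{Var}_\nu(L-g)+\operatorname{Var}_\nu g\}=\sigma^2/2 .$$
Hence $\eta_1\lesssim R/\sigma^2\lesssim R/\log(1/R)$. □

**Remark 3.** The direction $(L,0)$ multiplies all log likelihood ratios by a common factor. Thus, under the conditions of (ii), the overall confidence of the classifier is a worst direction up to a constant. Part (i) does not extend to three classes, even if every pair of classes overlaps substantially. Appendix A gives a counterexample.

## 4. Efficiency of MCCLE in prediction

So far we have considered the least favorable parameter. We now consider the excess logarithmic loss on a new observation,
$$\mathcal E(\hat\beta)=\sum_{c,x}\mu_c(x)\log\frac{p_\beta(c\mid x)}{p_{\hat\beta}(c\mid x)}=\tfrac12I_{\rm C}(\hat\beta-\beta)+o(|\hat\beta-\beta|^2).$$
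By Lemma 1, $2N\mathcal E$ converges in law to $\sum_{j=1}^dZ_j^2$ for the MCCLE and to $\sum_{j=1}^d\eta_jZ_j^2$ for the MLE, where the $Z_j$ are independent standard normal variables. The ratio of the means of these limits is the *prediction efficiency*
$$\bar\eta=\frac1d\sum_{j=1}^d\eta_j .$$
For any number of classes, it is controlled by the smallest pairwise overlap
$$\gamma=\min_{c\ne c'}\sum_x\min\{P_c(x),P_{c'}(x)\}.$$

We need a known comparison of contraction coefficients (see Cohen et al. (1993)), and include its short proof.

**Lemma 6.** *Let $X_0$ have any positive distribution, and let $V$ be a finite random variable whose conditional laws given $X_0$ have pairwise overlaps at least $\gamma$. Then, for every $\phi$,*
$$\boldsymbol E\operatorname{Var}(\phi(X_0)\mid V)\ge\gamma\operatorname{Var}\phi(X_0).$$

*Proof.* The operator $U\phi=\boldsymbol E\{\boldsymbol E(\phi\mid V)\mid X_0\}$ is self-adjoint. It multiplies the oscillation $\max\phi-\min\phi$ by at most $1-\gamma$. So its eigenvalues on centered functions are at most $1-\gamma$. For centered $\phi$, this gives $\operatorname{Var}\boldsymbol E(\phi\mid V)=\langle\phi,U\phi\rangle\le(1-\gamma)\operatorname{Var}\phi$. □

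**Theorem 3.** *Fix $k\ge2$, the class prior and $\gamma\in(0,1)$. Over all naive Bayes networks with smallest pairwise overlap $\gamma$,*
$$\inf\bar\eta=\gamma .$$
*In particular, for two equally likely classes with Bayes error $R<1/2$, the infimum is $2R$.*

*Proof.* Regard $\mathcal A^k$ as a subspace $\mathcal H$ of $L^2(p_\theta)$. The null space of $I_{\rm C}$ on $\mathcal H$ consists of the tuples $(g,\dots,g)$, and $I_{\rm ML}$ is the squared distance to this null space. Hence $\sum_j\eta_j$ is the trace of $I_{\rm C}$ on $\mathcal H$.

Conditional independence gives an orthogonal decomposition
$$\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_n .$$
Here $\mathcal H_0$ consists of the functions of $X_0$, and $\mathcal H_i$ of the functions of $(X_0,X_i)$ with mean zero given $X_0$. By Lemma 6, the trace of $I_{\rm C}$ on $\mathcal H_0$ is at least $\gamma(k-1)$.

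Fix $i\ge1$ and condition on $X_i$. This changes the class prior but not the class-conditional laws of the other attributes, whose pairwise overlaps are at least $\gamma$. Lemma 6 therefore gives
$$I_{\rm C}(f)\ge\gamma\,\boldsymbol E\operatorname{Var}(f\mid X_i)\qquad(f\in\mathcal H_0\oplus\mathcal H_i).$$
The space $\mathcal H_0\oplus\mathcal H_i$ consists of all functions of $(X_0,X_i)$. On it, $\boldsymbol E\operatorname{Var}(f\mid X_i)$ is the quadratic form of an orthogonal projection of rank $(k-1)a_i$. This projection annihilates constants, so its trace on $\mathcal H_0$ is at most $k-1$. Its trace on $\mathcal H_i$ is thus at least $(k-1)(a_i-1)$. Summing over the decomposition gives $\sum_j\eta_j\ge\gamma d$.

For sharpness, let $\mathcal X_1=\{0,1,\dots,k\}$ and
$$P_{c1}(0)=\gamma-k\epsilon,\qquad P_{c1}(x_1)=\epsilon+(1-\gamma)\mathbb 1_{x_1=c}\quad(x_1\ge1).$$
Let $X_2,\dots,X_n$ be independent fair signs in every class. Every pairwise overlap is then $\gamma$.

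For $i\ge2$, the space $\mathcal H_i$ consists of the functions $\phi(X_0)X_i$, so the trace of $I_{\rm C}$ on it equals the trace on $\mathcal H_0$. This common value tends to $\gamma(k-1)$ as $\epsilon\to0$. The trace on $\mathcal H_1$ is at most $k^2$, and $d=(k-1)(n+k)$. Letting $\epsilon\to0$ and then $n\to\infty$ gives $\bar\eta\to\gamma$. □

## 5. Conclusion

The MCCLE is also the maximum likelihood estimator when the distribution of the attributes is left unrestricted. Our results therefore measure the most that the naive independence assumption can be worth, once the logistic form of the classifier is granted. In large samples it is worth a factor of at most $e^\Lambda t(\Lambda)^2$ in sample size for estimation, and at most $1/\gamma$ for prediction. Neither factor can be lowered, and neither involves the number of attributes or the sizes of their state spaces.

All efficiencies here are computed for a fixed, correctly specified network as $N\to\infty$. The bounds are uniform over networks, but we make no such claim for the sample size at which the normal approximation becomes accurate.

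Two questions remain. The networks which approach the first two infima in Theorem 1 have one very rare class, and we do not know these infima when the prior is fixed. We also do not know the best constant in Theorem 2(i).

## References

[1] Bahadur, R. R. and Ranga Rao, R., 1960, "On Deviations of the Sample Mean", Annals of Mathematical Statistics, 31, pp. 1015-1027.

[2] Cohen, J. E., Iwasa, Y., Rautu, Gh., Ruskai, M. B., Seneta, E. and Zbaganu, Gh., 1993, "Relative Entropy under Mappings by Stochastic Matrices", Linear Algebra and its Applications, 179, pp. 211-235.

[3] Efron, B., 1975, "The Efficiency of Logistic Regression Compared to Normal Discriminant Analysis", Journal of the American Statistical Association, 70, pp. 892-898.

[4] Hájek, J., 1968, "Asymptotic Normality of Simple Linear Rank Statistics under Alternatives", Annals of Mathematical Statistics, 39, pp. 325-346.

[5] Khosravi, P., Liang, Y., Choi, Y. and Van den Broeck, G., 2019, "What to Expect of Classifiers? Reasoning about Logistic Regression with Missing Features", Proc. IJCAI 2019, arXiv:1903.01620.

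[6] Lee, Y. and Wang, R., 2015, "Does Modeling Lead to More Accurate Classification?: A Study of Relative Efficiency in Linear Classification", Journal of Multivariate Analysis, 133, pp. 232-250.

[7] Liang, P. and Jordan, M. I., 2008, "An Asymptotic Analysis of Generative, Discriminative, and Pseudolikelihood Estimators", Proc. ICML 2008, pp. 584-591.

[8] Linton, O. and Nielsen, J. P., 1995, "A Kernel Method of Estimating Structured Nonparametric Regression Based on Marginal Integration", Biometrika, 82, pp. 93-100.

[9] Marcus, M. and Lopes, L., 1957, "Inequalities for Symmetric Functions and Hermitian Matrices", Canadian Journal of Mathematics, 9, pp. 305-312.

[10] Matusita, K., 1967, "On the Notion of Affinity of Several Distributions and Some of its Applications", Annals of the Institute of Statistical Mathematics, 19, pp. 181-192.

[11] Ng, A. Y. and Jordan, M. I., 2001, "On Discriminative vs. Generative Classifiers: A Comparison of Logistic Regression and Naive Bayes", Advances in Neural Information Processing Systems, 14, pp. 841-848.

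[12] O'Neill, T. J., 1980, "The General Distribution of the Error Rate of a Classification Procedure with Application to Logistic Regression Discrimination", Journal of the American Statistical Association, 75, pp. 154-160.

[13] Petrov, V. V., 1975, "Sums of Independent Random Variables", Springer, Berlin.

[14] Roos, T., Wettig, H., Grünwald, P., Myllymäki, P. and Tirri, H., 2005, "On Discriminative Bayesian Network Classifiers and Logistic Regression", Machine Learning, 59, pp. 267-296.

[15] van der Vaart, A. W., 1998, "Asymptotic Statistics", Cambridge University Press, Cambridge.

[16] Wijayatunga, P. and Mase, S., n.d., "Asymptotic Properties of Maximum Collective Conditional Likelihood Estimators for Naive Bayes Classifiers", Department of Mathematical and Computing Sciences, Tokyo Institute of Technology.

[17] Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C. and Zhu, J., 2023, "Revisiting Discriminative vs. Generative Classifiers: Theory and Implications", Proc. ICML 2023, arXiv:2302.02334.

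## Appendix A

We show that for three classes neither $\gamma$ nor the Bayes error bounds $\eta_1$ away from zero. This is why Theorem 1 uses an affinity of all the classes together.

Let $X_0$ be uniform on $\mathbb Z/3\mathbb Z$, and let two attributes take values in the same set. Put $P_{ci}(c)=\epsilon$ and $P_{ci}(c\pm1)=(1-\epsilon)/2$. Any two classes give probability $(1-\epsilon)^2/4$ to the configuration in which both attributes equal the third class. So $\gamma\ge(1-\epsilon)^2/4$. The Bayes error tends to $1/4$ as $\epsilon\to0$.

Let $\chi(0)=0$ and $\chi(\pm1)=\pm1$, and define
$$f_c(x)=\chi(x_1-c)-\chi(x_2-c).$$
Each variable $\chi(X_i-X_0)$ has mean zero given $X_0$ and also given $X_i$. By conditional independence, $f$ has mean zero given $X_1$ and given $X_2$. It is therefore orthogonal to $\mathcal A$, and
$$I_{\rm ML}(f)=\boldsymbol Ef^2=2(1-\epsilon).$$

Set $g(x)=0$ if $x_1=x_2$. Otherwise set $g(x)=f_c(x)$, where $c$ is the class different from both $x_1$ and $x_2$. Then $f_{X_0}-g$ is bounded by $4$ in absolute value. It vanishes unless $X_0\in\{X_1,X_2\}$, an event of probability at most $2\epsilon$. Hence $I_{\rm C}(f)\le32\epsilon$, and
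$$\eta_1\le\frac{16\epsilon}{1-\epsilon}\to0 .$$
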